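\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\hR}{\boldsymbol{\hat{R}}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Proving Truthfulness of the Isotonic Mechanism for\\
Best Paper Awards via Marginal Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

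\begin{document}
\maketitle

\begin{abstract}
The Isotonic Mechanism adjusts noisy review scores so that they agree with an author's ranking of her own submissions. Wen, Su, Collina, Deng, and Su proposed using it to recommend best paper awards. They proved that it is truthful when the author's utility comes from her $k$ highest scores, under a convexity condition for general $k$ and under monotonicity alone for $k=1$. Their proof combines a majorization lemma for isotonic regression with Schur-convexity and decompositions into $T$-transforms. In this paper, we give a short, self-contained proof of the whole theorem that needs none of these tools, and no formula or algorithm for isotonic regression. We attach one marginal price to each score level. Term by term, the utility gained by honesty is at least the priced gain in scores, and the total priced gain is nonnegative by first-order optimality and the rearrangement inequality.
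\end{abstract}

\section{Introduction}

Machine learning conferences have outgrown their pools of experienced reviewers; ICML 2026 alone received 26,600 valid submissions \cite{rejoinder}. One response is to seek information from the authors. In the Isotonic Mechanism of Su \cite{su2021,su2026}, an author of $n$ papers reports a ranking $\pi$ before seeing the review scores $\by=(y_1,\ldots,y_n)$. Her adjusted scores $\hR_\pi$ are the unique solution of
\begin{equation}\label{eq:iso}
\begin{array}{cl}
\min_{\br} & \|\by-\br\|^2\\
\text{s.t.} & r_{\pi(1)}\ge r_{\pi(2)}\ge\cdots\ge r_{\pi(n)},
\end{array}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Su showed that honest reporting is optimal for additive convex utilities, and more generally for Schur-convex ones. Later work treated exponential family scores \cite{yan} and overlapping authorship \cite{guo}.

Wen et al.\ \cite{wen} adapted the mechanism to best paper awards, where only a \emph{quota} of $k$ papers per author is considered. Their main result \cite[Theorem~10]{wen} states that honesty remains optimal, and that convexity is unnecessary when $k=1$. The proof has two layers. The first quotes a lemma of Su (see \cite[Lemma~2.4]{su2021}) to show that, under a suitable coupling, the honest scores majorize the dishonest ones. The second uses $T$-transforms to check that each utility in the model is Schur-convex. We replace these layers with two elementary observations.

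\paragraph{Honesty pays at any nondecreasing price:} Let $\bx$ and $\bz$ be the sorted honest and dishonest scores, coupled as in \cite{su2021}. Perturbing each of the two least-squares solutions once, and applying the rearrangement inequality, shows that $\sum_i p(z_i)(x_i-z_i)\ge0$ for every nondecreasing function $p$.

\paragraph{One price function serves all ranks:} Each rank $i$ has its own utility $U_i$. Nevertheless, a single explicit nondecreasing $p$ satisfies $U_i(x_i)-U_i(z_i)\ge p(z_i)(x_i-z_i)$ for every $i$.

\medskip
Summing the second inequality over $i$ and applying the first proves the theorem. Section~\ref{sec:theory} gives the details, and Section~\ref{sec:conclusions} compares the argument with earlier ones and credits its ingredients.

\section{Theoretical Results}\label{sec:theory}

We first recall the model of \cite{wen}. We then prove the two classical inequalities that we need, and finally the theorem.

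\subsection{Modeling Framework}

\paragraph{Authors and Reviewers.}
An author's papers have true scores $\bR\in\R^n$ and receive review scores $\by=\bR+\beps$. A permutation $\pi^*$ is a \emph{true ranking} if $R_{\pi^*(1)}\ge\cdots\ge R_{\pi^*(n)}$; ties are allowed. For a vector $\br$, we write $\pi\circ\br=(r_{\pi(1)},\ldots,r_{\pi(n)})$.

\begin{assumption}[Exchangeable Noise]\label{ass:noise}
For every permutation $\pi$, the vectors $\pi\circ\beps$ and $\beps$ have the same distribution.
\end{assumption}

\paragraph{Quota and Utility.}
Fix a quota $1\le k\le n$. The author values a score vector $\br$, with sorted entries $r_{(1)}\ge\cdots\ge r_{(n)}$, at
\[
U(\br)=U_1(r_{(1)})+\cdots+U_k(r_{(k)}),
\]
where $U_i:\R\to\R$. When $U_i$ is convex, $U_i'$ denotes its right derivative, which is finite everywhere and nondecreasing. Differentiability is therefore not required.

\begin{assumption}[Utility]\label{ass:utility}
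At least one of the following holds:
\begin{enumerate}
\item[(a)] $U_1,\ldots,U_k$ are convex and nondecreasing, and $U_1'(t)\ge\cdots\ge U_k'(t)$ for all $t\in\R$;
\item[(b)] $k=1$ and $U_1$ is nondecreasing.
\end{enumerate}
\end{assumption}

For $k\ge2$, condition (a) is the \textbf{Informed Case} of \cite{wen}, and its special case $U_1=\cdots=U_k$ is the \textbf{Blind Case}. For $k=1$, both cases reduce to condition (b). An unlimited quota corresponds to $k=n$.

\subsection{Preliminaries}

Let $K=\{\br\in\R^n:r_1\ge\cdots\ge r_n\}$, and let $\ba^+$ be the point of $K$ nearest to $\ba\in\R^n$.

\begin{lemma}[Rearrangement Inequality \cite{hlp}]\label{lem:rearr}
If $\bw,\bR\in K$, then $\ip{\bw}{\bR-\pi\circ\bR}\ge0$ for every permutation $\pi$.
\end{lemma}

\begin{proof}
If $i<j$ and $\pi(i)>\pi(j)$, exchanging these two values of $\pi$ changes $\ip{\bw}{\pi\circ\bR}$ by $(w_i-w_j)(R_{\pi(j)}-R_{\pi(i)})\ge0$. Finitely many such exchanges turn $\pi$ into the identity.
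\end{proof}

The next lemma combines two standard optimality conditions for isotonic regression; see \cite[Chapter~1]{bbbb}.

\begin{lemma}[First-Order Optimality]\label{lem:opt}
Let $\bx=\ba^+$ and $\bz=\bb^+$. Let $p:\R\to\R$ be nondecreasing, and set $w_i=p(z_i)$. Then $\bw\in K$ and $\ip{\bw}{\bx-\bz}\ge\ip{\bw}{\ba-\bb}$.
\end{lemma}

\begin{proof}
Since $\bz\in K$ and $p$ is nondecreasing, $\bw\in K$. Hence $\bx+\delta\bw\in K$ for all $\delta>0$. Also $\bz-\delta\bw\in K$ for all small $\delta>0$, because equal entries of $\bz$ move by equal amounts and strict inequalities persist. For such $\delta$, the optimality of $\bx$ and $\bz$ gives
\begin{align*}
0&\le\|\bx+\delta\bw-\ba\|^2-\|\bx-\ba\|^2=2\delta\ip{\bw}{\bx-\ba}+\delta^2\|\bw\|^2,\\
0&\le\|\bz-\delta\bw-\bb\|^2-\|\bz-\bb\|^2=2\delta\ip{\bw}{\bb-\bz}+\delta^2\|\bw\|^2.
\end{align*}
Add these inequalities, divide by $2\delta$, and let $\delta\downarrow0$.
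\end{proof}

\subsection{Main Theoretical Guarantees}

\begin{theorem}[{Truthfulness \cite[Theorem~10]{wen}}]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:utility} hold, and let $\pi^*$ be a true ranking. Then, for every ranking $\pi$,
\[
\E\bigl[U(\hR_{\pi^*})\bigr]\ge\E\bigl[U(\hR_\pi)\bigr]
\]
whenever the two expectations are defined (they may be infinite).
\end{theorem}

\begin{proof}
Relabel the papers so that $\pi^*$ is the identity and $\bR\in K$. Put
\[
\bx=(\bR+\beps)^+=\hR_{\pi^*},\qquad \bz=(\pi\circ\bR+\beps)^+.
\]
Permuting coordinates in \eqref{eq:iso} shows that $\hR_\pi$, once sorted, equals $(\pi\circ\bR+\pi\circ\beps)^+$. By Assumption~\ref{ass:noise}, this vector has the same distribution as $\bz$. It therefore suffices to prove $U(\bx)\ge U(\bz)$ for each fixed value of $\beps$. By Lemmas~\ref{lem:opt} and~\ref{lem:rearr}, every nondecreasing $p:\R\to\R$ satisfies
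\begin{equation}\label{eq:priced}
\sum_{i=1}^n p(z_i)(x_i-z_i)\;\ge\;\sum_{i=1}^n p(z_i)\bigl(R_i-R_{\pi(i)}\bigr)\;\ge\;0.
\end{equation}

\medskip\noindent\textbf{Case (a): Convex Utilities.}
Set $U_i\equiv0$ for $k<i\le n$, so that $U_1'\ge\cdots\ge U_n'\ge0$. Define the \emph{marginal price}
\begin{equation}\label{eq:price}
p(t)=\max_{1\le j\le n}\,U_j'(t)\,\mathbf{1}\{t\ge x_j\}.
\end{equation}
It is nondecreasing, since each term is a product of nonnegative nondecreasing functions. Fix $i$. If $z_i\ge x_i$, the term $j=i$ gives $p(z_i)\ge U_i'(z_i)$. If $z_i<x_i$, the terms with $j\le i$ vanish at $t=z_i$, so $p(z_i)\le U_i'(z_i)$. In either situation,
\[
U_i(x_i)-U_i(z_i)\;\ge\;U_i'(z_i)(x_i-z_i)\;\ge\;p(z_i)(x_i-z_i),
\]
where the first step is the tangent-line inequality for the convex function $U_i$. Summing over $i$ and using \eqref{eq:priced} gives $U(\bx)\ge U(\bz)$.

\medskip\noindent\textbf{Case (b): Quota One.}
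Case (a), applied with $k=1$ and the utility $t\mapsto t$, gives $x_1\ge z_1$. Hence $U_1(x_1)\ge U_1(z_1)$ for every nondecreasing $U_1$.
\end{proof}

\paragraph{The Role of the Price.}
In the Blind Case with an unlimited quota, one can simply take $p=U_1'$. In general, however, two tied scores can have different marginal utilities, and Lemma~\ref{lem:opt} fails for the weights $w_i=U_i'(z_i)$. For example, take $n=2$, $k=1$, $U_1(t)=t$, $\ba=(1,2)$, and $\bb=(0,3)$. Then $\bx=\bz=(3/2,3/2)$ and $\bw=(1,0)$, so $\ip{\bw}{\bx-\bz}=0<1=\ip{\bw}{\ba-\bb}$. Formula \eqref{eq:price} removes this obstacle. It prices the level $t$ at the marginal utility of the rank that $t$ would take among the honest scores, so tied scores receive the same price.

\medskip
Nothing is lost by avoiding majorization: the lemma on which the earlier proof rests is a by-product of the argument above.

\begin{corollary}[{\cite[Lemma~2.4]{su2021}}]\label{cor:su}
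Suppose that the partial sums $D_m=\sum_{i\le m}(a_i-b_i)$ are nonnegative and that $D_n=0$. Then $\sum_{i\le m}a_i^+\ge\sum_{i\le m}b_i^+$ for all $m$, with equality for $m=n$.
\end{corollary}

\begin{proof}
For $\bw\in K$, we have $\ip{\bw}{\ba-\bb}=\sum_{m<n}(w_m-w_{m+1})D_m\ge0$. By Lemma~\ref{lem:opt}, the vectors $\bx=\ba^+$ and $\bz=\bb^+$ satisfy $\sum_ip(z_i)(x_i-z_i)\ge0$ for every nondecreasing $p$. Case (a) used only this and $\bx,\bz\in K$. Taking $k=m$ and $U_1(t)=\cdots=U_m(t)=t$ there gives the inequalities, and taking $p\equiv-1$ gives equality for $m=n$.
\end{proof}

The corollary applies to $\ba=\bR+\beps$ and $\bb=\pi\circ\bR+\beps$, and says that $\bx$ majorizes $\bz$. Schur-convex functions preserve majorization by definition, so we also recover truthfulness for all Schur-convex utilities, as in \cite{su2021} and \cite[Lemma~9]{wen}.

\section{Conclusions}\label{sec:conclusions}

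Truthfulness under a quota follows from first-order optimality, the rearrangement inequality, and one tangent line per paper. The same price function handles the Blind and Informed Cases for every quota, and the result for quota one is obtained from the linear utility.

\subsection{Contributions in Relation to Prior Work}

Theorem~\ref{thm:main} is due to Wen et al.\ \cite{wen}, and theirs is the only earlier proof of it that we know. It depends on Su's lemma, which is proved in \cite{su2021} and its supplement by joining two vectors through a chain of upward swaps. It also depends on the decomposition of a majorization into $T$-transforms, which for the Informed Case must preserve the order of the coordinates, and it checks the two cases separately. Our proof uses neither decomposition. Its only auxiliary results are Lemmas~\ref{lem:rearr} and~\ref{lem:opt}, both proved above.

The proof in \cite{wen} can also be shortened with known tools, and this gives a more demanding comparison. The partial sums of $\ba^+$ form the least concave majorant of those of $\ba$ \cite[Chapter~1]{bbbb}; see \cite{kottwitz,drinfeld} for the corresponding theorem for root systems. This implies Su's lemma, after which tangent lines and summation by parts give the utility inequality. Written out in full, that route starts from first-order optimality, derives the majorant theorem, compares two majorants, and converts the comparison of partial sums back into one of utilities. Our proof uses nothing about the projection beyond first-order optimality. The majorant theorem, and the passage to partial sums and back, are replaced by the sign check following \eqref{eq:price}.

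Several ingredients are borrowed. The coupling of the two reports through exchangeability is Su's \cite{su2021}, and padding with zero utilities appears in \cite{wen}. Lemmas~\ref{lem:rearr} and~\ref{lem:opt} are classical. Testing the optimality conditions against the derivative of a single convex function is a standard way to obtain extremal properties of isotonic regression \cite{bbbb,bb}. The function \eqref{eq:price} is in the spirit of the nonlinear price schedules that support a monotone allocation in screening theory \cite{mr}. Our contribution is the use of such a price to put the rank-dependent utilities into the form required by Lemma~\ref{lem:opt}, and the resulting direct proof.

\subsection{Limitations and Future Directions}

\paragraph{Assumptions.}
We have simplified the proof while keeping the hypotheses of \cite[Theorem~10]{wen}. Exchangeability enters only through the coupling. Noise whose distribution depends on the true score, as in \cite{yan}, requires a different probabilistic step.

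\paragraph{Other Mechanisms.}
Like the original theorem, ours concerns one author who reports a complete ranking. Since the argument needs no description of the adjusted scores, it would be natural to try it on variants with partial orders or soft constraints, where such descriptions are harder to obtain.

\end{document}
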